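# Worst-Case Limits of Non-Diagonal Regularization: Nearly Tight Cholesky Fill Bounds for Two-Commodity Flow on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-diagonal regularization can cancel entries of the normal equations of an interior point method, and so make them cheaper to factorize. We determine, up to polylogarithmic factors, how much a small regularization can save in the worst case, for two-commodity flow on any given network of bounded degree. Let the network $G$ have $m$ vertices, and let $f(G)$ be the size of its smallest symbolic Cholesky factor. An exact factorization needs at most $9f(G)$ non-zeros. We prove that, for suitable small integer data and on the final part of an infeasible central path, every positive semi-definite regularization of relative norm at most $f(G)/(m^2\,\mathrm{polylog}\,m)$ leaves at least $f(G)/\mathrm{polylog}\,m$ non-zeros, in every ordering. The same bound holds for incomplete Cholesky preconditioners that keep the condition number bounded. With one commodity, such preconditioners need only $O(m)$ non-zeros. On grids of fixed dimension $d\ge3$ we obtain the whole worst-case trade-off between regularization and fill, again up to polylogarithmic factors. The lower bounds are unconditional. They concern Cholesky factors of the normal equations, and not indefinite factorizations.

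## 1 Introduction

In this paper, we study how much sparsity regularization can create in an Interior Point Method (IPM) for linear programming. Such a method commonly computes a Cholesky factor of the matrix $A\Theta A^T$ at each iteration. The constraint matrix $A$ is fixed, while the positive diagonal matrix $\Theta$ changes. The number of non-zeros in the factor often decides whether the method can be used at all.

Regularization was introduced to make these systems stable [3, 10]. Pougkakiotis and Gondzio [25] observed that it can also make them sparse. They add a small non-diagonal matrix which cancels off-diagonal entries contributed by columns with small weights. Related sparsifications appear in [8, 12]. An incomplete Cholesky factorization with diagonal compensation [2] has the same form: it is the exact factorization of a matrix to which a positive semi-definite term has been added. Since such a term may cancel fill as well as original entries, one would like to know what the best possible choice achieves.

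For single-commodity flow, approximation is very effective. The systems reduce to diagonally dominant ones, and these have approximate Cholesky factors of linear size on every graph [20] (see also [4, 21]). Much less is known beyond this class. The classical lower bounds on fill [1, 11, 15] concern symbolic elimination, so they do not apply when entries are cancelled on purpose. Kyng and Zhang [22] proved that a fast solver for two-commodity systems would give a fast solver for general linear systems. That result is a reduction, and it constructs its own network. Closest to our work are the results of Kelner, Koehler, Meka and Rohatgi on preconditioning the Lasso. They obtain a sample lower bound of order $t^{1/20}$ on every graph of treewidth $t$ [17], and linear sample lower bounds for particular random designs [17, 18].

We answer the question for two-commodity flow, separately for each network $G$ of bounded degree. The matrix $A$ is then prescribed, and we choose only the costs and the right-hand side. Let $m$ be the number of vertices and $f(G)$ the size of the smallest symbolic Cholesky factor of $G$. We construct data such that, sufficiently far along an infeasible central path, every $R\succeq0$ with

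$$\frac{\|R\|}{\|A\Theta A^T\|}\le\frac{f(G)}{m^2\,\mathrm{polylog}\,m}$$

leaves at least $f(G)/\mathrm{polylog}\,m$ non-zeros in the factor of $A\Theta A^T+R$. Both $R$ and the ordering may depend arbitrarily on $\Theta$. Hence, in the worst case, exact elimination is nearly optimal on every such network. The same conclusion holds for incomplete Cholesky preconditioners of any fixed quality. For larger regularizations we prove a lower bound in terms of the treewidths of subgraphs, and show that it is nearly attained on grids.

The proof uses several earlier ideas. Our model matrix is an expander code over the reals, as in [13], and we analyse it in an $\ell_p$-norm with $p<2$, as in [14]. Recovery of a sparse vector after adversarial erasures was studied in [18], with a polynomial loss in the dimension. Here we need a polylogarithmic loss and three non-zeros per column. The simulation of linear equations by two commodities goes back to [16, 22]. Transferring one hard instance to all graphs of large treewidth follows the strategy of [17, 23], and our routing is adapted from [5].

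Section 2 introduces the problem and the admissible regularizations. Section 3 analyses the model matrix, and Section 4 places it inside an arbitrary network. The bounds on the fill are proved in Section 5, and Section 6 discusses their scope.

## 2 Regularization and Fill

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto a subspace $V$. The vector $\mathbf 1_{\mathcal B}$ is the indicator of a set $\mathcal B$, and $A_{\mathcal B}$ consists of the columns of $A$ in $\mathcal B$. Logarithms have base 2.

For $M\succ0$, let $\operatorname{chol}(M)$ be the least number of non-zeros in the Cholesky factor of a symmetric permutation of $M$. Entries that vanish by cancellation are not counted.

Throughout, $G$ is a simple graph with $m\ge4$ vertices and maximum degree at most $\Delta$. Its edges are oriented arbitrarily and called arcs. We denote by $f(G)$ the least number of entries, including the diagonal, in a symbolic Cholesky factor of $G$. For a subgraph $H$, we write $|H|$ for its number of vertices and $\tau(H)$ for its treewidth plus one. Recall that one can delete at most $\tau(H)$ vertices of $H$ so that every remaining component has at most $|H|/2$ vertices.

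Constants in $O(\cdot)$ may depend on $\Delta$. The relation $X\lesssim Y$ means that $X\le(\log m)^\gamma Y$ for a constant $\gamma$ depending only on $\Delta$.

### 2.2 Problem Formulation

Let $N$ be the vertex-arc incidence matrix of $G$. We consider flows $x^1,x^2\ge0$ whose net outflows $Nx^1$, $Nx^2$ and whose sum $x^1+x^2$ are bounded from above. After adding slack variables, the problem reads

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\qquad A=\begin{bmatrix}N&0&I&0&0\\0&N&0&I&0\\I&I&0&0&I\end{bmatrix}.\tag{P}$$

Note that $\|A\|=O(1)$. A dual vector $y=(p,q,\lambda)$ has two *potentials* $p_v,q_v$ for each vertex and one *price* $\lambda_e$ for each arc. We identify the columns of $A$ with linear forms in $y$. The flow columns of an arc $e=(u,v)$ are

$$p_u-p_v+\lambda_e,\qquad q_u-q_v+\lambda_e.\tag{2.1}$$

The slack columns are the single coordinates $p_v$, $q_v$ and $\lambda_e$.

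### 2.3 The Newton System

Given a partition $(\mathcal B,\mathcal N)$ of the columns, we choose the integer data

$$b=A\mathbf 1_{\mathcal B},\qquad c=\mathbf 1_{\mathcal N}.\tag{2.2}$$

The infeasible central path through $(x,y,z)=(\mathbf 1,0,\mathbf 1)$ is defined, for $0<\mu\le1$, by

$$Ax-b=\mu(A\mathbf 1-b),\qquad A^Ty+z-c=\mu(\mathbf 1-c),\qquad x_jz_j=\mu\ \text{ for all }j.$$

By substitution, it is given by $x=\mathbf 1_{\mathcal B}+\mu\mathbf 1_{\mathcal N}$, $y=0$ and $z=\mu\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal N}$. It converges to a strictly complementary solution. With $\Theta_{jj}=x_j/z_j$, the matrix of the normal equations is

$$K_\mu=A\Theta A^T=\mu^{-1}A_{\mathcal B}A_{\mathcal B}^T+\mu A_{\mathcal N}A_{\mathcal N}^T.\tag{2.3}$$

### 2.4 The Regularization Matrices

Let $\chi\ge1$ and $\delta\ge0$. We call $P$ a *$(\chi,\delta)$-approximation* of $K\succ0$ if

$$K\preceq P\preceq\chi K+\delta\|K\|I.\tag{2.4}$$

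The case $\chi=1$ covers every regularization $P=K+R$ with $R\succeq0$ and $\|R\|\le\delta\|K\|$. The case $\delta=0$ covers, after scaling, every positive definite preconditioner that achieves condition number at most $\chi$. The following upper bounds will serve for comparison.

**Lemma 2.1.** *For every positive diagonal $\Theta$, we have $\operatorname{chol}(A\Theta A^T)\le9f(G)$. If the second commodity is omitted, then $A\Theta A^T$ has a $(5,0)$-approximation $P$ with $\operatorname{chol}(P)=O(m)$.*

**Proof.** The block of the prices is diagonal, and eliminating it takes at most five entries per arc. The Schur complement $S$ has the pattern of $G$ with $2\times2$ blocks, so it takes at most $4f(G)$ further entries. There are at most $f(G)$ arcs, which proves the first claim.

With one commodity, $S$ is a weighted Laplacian plus a positive diagonal matrix. By [20, Theorem 1.3], every symmetric diagonally dominant matrix of order $m$ is approximated, within factors $e^{\pm3/4}$, by a triangular factorization with $O(m)$ non-zeros. Scaling gives $S\preceq S'\preceq5S$ with $\operatorname{chol}(S')=O(m)$. We obtain $P$ by adding $S'-S$ to the block of the potentials. ∎

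## 3 Spectral Analysis of a Model Matrix

The last columns of a Cholesky factor are supported on the last rows. If the factorized matrix is small on a subspace $V$, these columns are also nearly orthogonal to $V$. We construct a sparse matrix with left null space $V$ for which every *sparse* vector with these two properties is nearly orthogonal to a much larger space.

In this section $n_0$ is a sufficiently large integer, and $\lesssim$ hides an absolute power of $\log n_0$.

### 3.1 The Construction

Put $\theta=1/\log n_0$, and let $w=2^\ell$ be the least power of two with $w\ge(440/\theta)^2$. Choose an even integer $g$ such that $n=gw\ell\in[n_0/2,n_0]$, and put $g_0=\lfloor g/w^2\rfloor$.

Take $g$ *gates*, each with $w$ inputs and $w$ outputs, and divide them into two equal groups. Match the outputs of each group bijectively to the inputs of the other. The matched pairs are called *links*.

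**Lemma 3.1.** *The links can be chosen so that every set of $a$ gates, with $1\le a\le g_0$, spans fewer than $3a$ links.*

**Proof.** Choose the two bijections uniformly at random. The probability that $3a$ prescribed outputs all lead into a prescribed set of $a$ gates is at most $(2a/g)^{3a}$. The probability of failure at size $a$ is therefore at most

$$\binom ga\binom{aw}{3a}\Big(\frac{2a}g\Big)^{3a}\le\Big(\frac{17w^3a^2}{g^2}\Big)^a\le\Big(\frac{17}w\Big)^a.$$

The sum over $a\ge1$ is less than one. ∎

Fix such links. A set $\mathcal I$ of gates is *closed* if every other gate has at most five links to $\mathcal I$. Lemma 3.1 has three consequences.

- Every set of at most $g_0$ gates can be ordered so that each gate has at most five links to earlier ones. Indeed, each subset has average degree below six.
- A single gate is a closed set.
- Every set of $a\le g_0/2$ gates lies in a closed set of at most $2a$ gates. To see this, keep adding gates that have at least six links to the current set. After $a$ additions we would have $2a$ gates spanning at least $6a$ links.

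Index $\mathbb R^w$ by strings of $\ell$ bits. For $0\le j<\ell$, let $F_j$ apply the matrix $2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to bit $j$. The product $F=F_{\ell-1}\cdots F_0$ is orthogonal and has entries $\pm w^{-1/2}$.

A vector $x\in\mathbb R^n$ consists of blocks $x_{v,j}\in\mathbb R^w$, one for each gate $v$ and each stage $0\le j<\ell$. The coordinates of stage $0$ are the inputs, so we identify them with the links. Define an orthogonal matrix $U$ as follows. For $j<\ell-1$, it places $F_jx_{v,j}$ in block $(v,j+1)$. It regards the entries of $F_{\ell-1}x_{v,\ell-1}$ as the outputs of $v$, and places them at the linked inputs.

Let $\beta=\lceil32\ell/\theta\rceil$. Choose a positive integer $\alpha<\beta$ such that $\zeta=\sqrt2\,\alpha/\beta$ satisfies $\theta/(16\ell)\le1-\zeta\le\theta/(8\ell)$. We set $D=I-\zeta U$, and note that

$$\|D\|\le2,\qquad\|D^{-1}\|\le16\ell/\theta,\qquad\zeta^\ell\ge1-\theta/8.\tag{3.1}$$

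A row *touches* a gate $v$ if it belongs to a block of $v$ or is a link leaving $v$. The columns of $D$ that belong to $v$ are supported on the rows touching $v$.

### 3.2 Sparse Vectors and Erased Rows

**Lemma 3.2.** *Let $\mathcal I$ be closed, and let $x$ be supported on at most $g_0$ gates. Let $x'$ be the part of $x$ outside $\mathcal I$, and let $r$ be the part of $Dx$ on the rows that do not touch $\mathcal I$. Then $\|x'\|\le\Lambda_1\|r\|$, where $\Lambda_1=5\ell/\theta$.*

**Proof.** The part of $x$ on $\mathcal I$ does not affect $r$, so we may assume that $x=x'$. Let $\Sigma$ be the set of gates on which $x$ is non-zero, and put $n_v=\|x_{v,0}\|$. For a link $e$ at $v$, let $z_v(e)$ be the corresponding entry of $x_{v,0}$ if $e$ enters $v$, and of $Fx_{v,0}$ if $e$ leaves $v$. Thus $\sum_ez_v(e)^2=2n_v^2$.

For $v\notin\mathcal I$ and $j\ge1$, we have $r_{v,j}=x_{v,j}-\zeta F_{j-1}x_{v,j-1}$. Therefore

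$$\|x_{v,j}-\zeta^jF_{j-1}\cdots F_0x_{v,0}\|\le\sum_{i=1}^{\ell-1}\|r_{v,i}\|.\tag{3.2}$$

For a link $e$ from $v'$ to $v$ with $v,v'\notin\mathcal I$, put $\varphi(e)=z_v(e)-\zeta^\ell z_{v'}(e)$. Using row $e$ of $Dx$, inequality (3.2) and the Cauchy–Schwarz inequality, we get $\|\varphi\|\le\sqrt\ell\,\|r\|$.

Let $X$ be a set of inputs and $Y$ a set of outputs of one gate, with coordinate projectors $P_X$ and $P_Y$. Then

$$\|P_X+F^TP_YF\|\le1+\|P_YFP_X\|\le1+\sqrt{|X||Y|/w}.$$

Since $55/\sqrt w\le\theta/8$, it follows that

$$\text{any 110 links at $v$ contribute at most }(1+\theta/8)n_v^2\text{ to }\textstyle\sum_ez_v(e)^2.\tag{3.3}$$

Order $\Sigma$ so that each gate has at most five links to earlier gates, and call these its *backward* links. Its other links are called *forward*, except for the at most five that lead to $\mathcal I$. At most 100 links satisfy $z_v(e)^2>n_v^2/50$. By (3.3), the forward links with $z_v(e)^2\le n_v^2/50$ contribute at least $(1-\theta/8)n_v^2$.

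Put $\rho=2-2\theta$. The last observation gives the first inequality below. The second follows from (3.3) and Hölder's inequality:

$$\sum_{e\text{ forward}}|z_v(e)|^\rho\ge(1-\tfrac\theta8)\,50^\theta n_v^\rho,\qquad\sum_{e\text{ backward}}|z_v(e)|^\rho\le(1+\tfrac\theta8)\,5^\theta n_v^\rho.$$

Let $e$ be a forward link at $v\in\Sigma$, with other end $v'$. Whatever its direction, $\zeta^\ell|z_v(e)|\le|z_{v'}(e)|+|\varphi(e)|$. Moreover, either $e$ is backward at $v'\in\Sigma$, or $v'\notin\Sigma$ and $z_{v'}(e)=0$. Put $\bar n=(\sum_vn_v^\rho)^{1/\rho}$. Minkowski's inequality over all forward links yields

$$\Big[\zeta^\ell\big((1-\tfrac\theta8)50^\theta\big)^{1/\rho}-\big((1+\tfrac\theta8)5^\theta\big)^{1/\rho}\Big]\bar n\le\|\varphi\|_\rho\le n^\theta\|\varphi\|\le2\sqrt\ell\,\|r\|.$$

Since $10^{\theta/\rho}\ge1+\theta$, the bracket is at least $(1-\theta/4)(1+\theta)-(1+\theta/8)\ge\theta/2$. Hence $(\sum_vn_v^2)^{1/2}\le\bar n\le4\sqrt\ell\,\|r\|/\theta$. Finally, (3.2) gives $\|x\|\le\sqrt\ell\,(\bar n+\sqrt\ell\,\|r\|)\le\Lambda_1\|r\|$. ∎

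**Lemma 3.3.** *If $x$ is supported on at most $g_0$ gates and $e_i$ is a coordinate vector, then $\|e_i-Dx\|\ge1/\Lambda_2$, where $\Lambda_2=6\sqrt\ell\,\Lambda_1$.*

**Proof.** Put $\varepsilon=\|e_i-Dx\|$. Let $v$ be the gate containing row $i$, and let $\hat x$ be the part of $x$ on $v$. Lemma 3.2 with $\mathcal I=\{v\}$ gives $\|x-\hat x\|\le\Lambda_1\varepsilon$. Hence $\|e_i-D\hat x\|\le3\Lambda_1\varepsilon$.

Define a vector $\psi$ with blocks $\psi_0,\dots,\psi_{\ell-1}$ on the rows of $v$, a block $\psi_\ell$ on its outgoing links, and zeros elsewhere. These blocks are disjoint, because no link joins $v$ to itself. Let the block containing $i$ be the coordinate vector of $i$, and determine the others from $\psi_j=\zeta F_j^T\psi_{j+1}$. Then $\psi$ is orthogonal to the columns of $v$, and $\|\psi\|\le\zeta^{-\ell}\sqrt{\ell+1}\le2\sqrt\ell$. Thus $1=\psi^T(e_i-D\hat x)\le\Lambda_2\varepsilon$. ∎

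### 3.3 The Null Space

We now create a null space by deleting random columns of $D$. The sampling step is a version of the small-ball argument of [24].

**Theorem 3.1.** *There are integers $k\le n$, $\nu\gtrsim n$ and $s\gtrsim n$, and a matrix $C$ with $n$ rows, which have the following properties.*

1. *Each column of $C$ has three non-zeros, equal to $1,\pm\alpha/\beta,\pm\alpha/\beta$. Each row has at most three non-zeros.*
2. *The space $V=\operatorname{Null}(C^T)$ has dimension at most $\nu$, and $\|v\|\lesssim\|C^Tv\|$ for all $v\perp V$.*
3. *For every set $T$ of $k$ rows there is an orthogonal projector $\Pi$ such that $\sum_{i\in T}\Pi_{ii}\ge4\nu$, and such that $\|\Pi u\|\lesssim\|P_Vu\|$ for every $u$ that is supported on $T$ and has at most $s$ non-zeros.*

**Proof.** Set

$$k=\Big\lfloor\frac{g_0}4\Big\rfloor,\qquad\nu=\Big\lfloor\frac k{4\Lambda_2^2}\Big\rfloor,\qquad\eta=\frac\nu{2n},\qquad s=\Big\lfloor\frac{\eta g_0}{32\log(n+1)}\Big\rfloor.$$

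Then $\nu,s\gtrsim n$ and $\eta\gtrsim1$. Consider the sets $\{i:|(D^{-1}u)_i|>1\}$, where $u$ has at most $s$ non-zeros. For a fixed support of $u$, the sets $\{i:(D^{-1}u)_i>1\}$ form a class of Vapnik–Chervonenkis dimension at most $s$. By the Sauer–Shelah lemma there are at most $(n+1)^s$ of them. Allowing for both signs and all supports, our family has at most $(n+1)^{3s}$ members.

Put each index in a set $J$ independently with probability $\eta$. By Chernoff's bound, a fixed set $X$ with $|X|\ge g_0$ violates

$$|X\cap J|\ge\eta|X|/2\tag{3.4}$$

with probability at most $\exp(-\eta g_0/8)\le(n+1)^{-4s}$. By Markov's inequality, $|J|\le\nu$ with probability at least $1/2$. We can therefore fix $J$ with $|J|\le\nu$ such that (3.4) holds for every member of the family with at least $g_0$ elements.

Let $C$ be $D$ without the columns in $J$. Property 1 holds by construction, and Property 2 follows from (3.1).

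A set $T$ of $k$ rows touches at most $2k\le g_0/2$ gates. These lie in a closed set $\mathcal I$ of at most $g_0$ gates. Let $\Pi$ project onto the orthogonal complement of the columns of $D$ that belong to $\mathcal I$. Lemma 3.3 gives $\Pi_{ii}\ge\Lambda_2^{-2}$ for all $i$, so $\sum_{i\in T}\Pi_{ii}\ge4\nu$.

Now let $u$ be as in Property 3, and put $x=D^{-1}u$. Write $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ keeps the $g_0$ entries of largest modulus. The sets $X_t=\{i:|x_i|>t\}$, $t>0$, belong to our family. Hence

$$\|x^{(2)}\|^2=\int_0^\infty2t\,(|X_t|-g_0)_+\,dt\le\frac2\eta\int_0^\infty2t\,|X_t\cap J|\,dt=\frac2\eta\|x_J\|^2.$$

Since $u-P_Vu$ lies in the range of $C$, we have $x_J=(D^{-1}P_Vu)_J$. Thus $\|x^{(2)}\|\lesssim\|P_Vu\|$.

On the rows that do not touch $\mathcal I$, the vector $u$ vanishes, so $Dx^{(1)}=-Dx^{(2)}$ there. By Lemma 3.2, the part of $x^{(1)}$ outside $\mathcal I$ has norm at most $2\Lambda_1\|x^{(2)}\|$. The part inside $\mathcal I$ is annihilated by $\Pi D$. Consequently $\|\Pi u\|\le2(1+2\Lambda_1)\|x^{(2)}\|\lesssim\|P_Vu\|$. ∎

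## 4 Embedding in an Arbitrary Network

The entries of $A$ are fixed, so we must reproduce the model matrix by selecting columns.

A *unit system* is a finite system of equations $\pm\xi\pm\xi'\pm\xi''=0$. An unknown may be repeated in an equation, and every unknown occurs at least once. A row or column of $A$ *belongs* to a subgraph $H$ if its vertex or arc does.

We say that a set $\mathcal B_H$ of columns belonging to $H$ *realizes* a unit system if the following holds. The rows belonging to $H$ are divided into *grounded* rows and one non-empty *class* for each unknown. Each row $i$ of a class has a sign $\varepsilon_i$, and $\varepsilon_iy_i$ is called a *copy* of that unknown. Furthermore:

- **(R1)** The slack column of every grounded row is in $\mathcal B_H$.
- **(R2)** When the grounded coordinates are set to zero, every other column of $\mathcal B_H$ takes one of two forms, up to sign. It is either the difference of two copies of one unknown, or the left-hand side of an equation with each occurrence of an unknown replaced by a copy.
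- **(R3)** The differences connect each class, and every equation is represented by a column.

### 4.1 Three Results on Graphs

We use the following known theorems. The *expansion* of a graph is the minimum, over non-empty sets $X$ containing at most half of the vertices, of the number of edges leaving $X$ divided by $|X|$.

**Path-of-sets systems** (Chekuri and Chuzhoy [6]). There is an absolute constant $\gamma_1$ with the following property. Let $H$ have treewidth $t\ge2$, and let $a,r\ge3$ be integers with $a(r\log t)^{\gamma_1}\le t$. Then $H$ has disjoint connected vertex sets $S_1,\dots,S_r$, and each $S_j$ has disjoint subsets $S_j^-,S_j^+$ of size $a$, such that:

- $S_j^+$ is joined to $S_{j+1}^-$ by $a$ paths. All these paths are disjoint and have no interior vertex in $\bigcup_iS_i$.
- Any subsets of $S_j^-$ and $S_j^+$ of equal size can be matched by vertex-disjoint paths inside $S_j$. So can any two disjoint subsets of $S_j^-$ of equal size.

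**The cut-matching game** (Khandekar, Rao and Vazirani [19]). Let $a$ be even. Suppose that, in each round, we name a bisection of a set of $a$ points and receive a perfect matching across it. The bisections can be chosen so that, after $O(\log^2a)$ rounds, the union of the matchings has expansion at least an absolute constant $c_0>0$.

**Minors of expanders** (Chuzhoy and Nimavat [7]). There is an absolute constant $\gamma_2$ with the following property. A graph with $n'$ vertices, maximum degree at most 3 and expansion at least $\phi\in(0,1)$ contains, as a minor, every graph with at most $(\phi/3)^{\gamma_2}n'/(\gamma_2\log n')$ vertices and edges.

### 4.2 Realizing a Unit System

**Lemma 4.1.** *There is an absolute constant $\gamma_3$ with the following property. If a subgraph $H$ of $G$ has sufficiently large treewidth $t$, then every unit system with at most $t/\log^{\gamma_3}t$ equations is realized by a set of columns belonging to $H$.*

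**Proof.** *Wires.* Let $r=\Theta(\log^2t)$ be a sufficient number of rounds for the cut-matching game on at most $t$ points. Take a path-of-sets system with $5r$ sets and subsets of size $3a$, where $a$ is even and $a\ge t/\log^{O(1)}t$. Divide it into $r$ *rounds* of five consecutive sets.

In the second and in the fourth set of each round, take $3a$ disjoint paths from $S_j^-$ to $S_j^+$. Since $S_j$ is connected, each path has an arc to a vertex of $S_j$ that is not on that path. Fix one such arc for each path, and call it a *tap*. Each path then points to at most one other path. A directed graph with out-degrees at most one is 3-colourable, so we can keep $a$ paths whose taps end on no kept path.

Use the first, third and fifth sets to join the kept paths. This gives $a$ disjoint *wires* through the whole system. In each round, a wire meets the following objects in order, one in each of the five sets:

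- an arc $e_1$;
- a vertex $u_1$ with a tap;
- an arc $e_2$;
- a vertex $u_2$ with a tap;
- its entry vertex $o$ in the fifth set.

Write $e^-$ and $e^+$ for the first and second ends of an arc $e$ along its wire.

*Rungs.* In the fifth set, the two halves of any bisection of the $a$ entry vertices can be matched by disjoint paths. We call these paths *rungs*. They may intersect the wires. Choose the bisections according to the cut-matching game.

Let $\Gamma$ be the graph with one vertex for each pair of a wire and a round. Its edges are the rungs and the *wire edges*, which join consecutive rounds of one wire. It has $ar$ vertices and maximum degree at most 3.

Consider a set of at most $ar/2$ vertices of $\Gamma$. Suppose that it contains $a_1$ wires completely and $a_2$ wires partly. It has at most $(a_1+a_2)r$ vertices, and at least $\max\{a_2,\ c_0a_1-ra_2\}$ edges leave it. Hence $\Gamma$ has expansion $\Omega(r^{-2})$.

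Represent the unit system by a graph with one vertex for each equation and one for each occurrence of an unknown. Join each occurrence to its equation and to the next occurrence of the same unknown. If $\gamma_3$ is large enough, this graph is a minor of $\Gamma$. Its degrees are at most 3, so $\Gamma$ contains a subdivision of it. In this subdivision, call the images of the equations *sum vertices*, and all other vertices *copy vertices*. No edge of the subdivision joins two sum vertices.

*Selection of columns.* We use two operations.

- To *transmit* $p$ or $q$ along a path, we select the corresponding flow columns and ground the prices. By (2.1), this potential is then constant along the path. Both potentials may be transmitted along one arc.
- To *exchange* on an arc $(u,v)$, we select both flow columns and do not ground its price. This imposes $p_u-p_v=q_u-q_v$.

In particular, exchanging on a tap, with both potentials grounded at its far end, imposes $p=q$ at its end on the wire.

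A vertex of $\Gamma$ corresponds to the part of its wire from $e_2^-$ to $o$. It has three *ports*: $p(e_2^-)$ for the preceding wire edge, $p(o)$ for the following wire edge, and $q(o)$ for the rung. A wire edge corresponds to the part of the wire from $o$ to the next $e_2^-$. We treat the vertices and edges of the subdivision as follows.

- *Copy vertex.* Transmit $p$ from $e_2^-$ to $o$, exchange on the tap at $u_2$, and transmit $q$ from $u_2$ to $o$. The three ports become equal.
- *Sum vertex.* Exchange on $e_2$, ground $q(e_2^-)$, and transmit both potentials from $e_2^+$ to $o$. This imposes $p(e_2^-)-p(o)+q(o)=0$.
- *Plain edge.* Transmit $q$ along a rung, or $p$ along a wire edge.
- *Negating wire edge.* Transmit $p$ up to $e_1^-$. Exchange on $e_1$, with $q(e_1^-)$ and $p(e_1^+)$ grounded, so that $q(e_1^+)=-p(e_1^-)$. Transmit $q$ to $u_1$, exchange on its tap, and transmit $p$ from $u_1$ onwards.

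All edges are plain, except possibly the two wire edges at each sum vertex. We choose these so that the relation at the vertex is the required equation, up to an overall sign. All rows of $H$ not used above are grounded.

The choices do not conflict. Wires are mutually disjoint, and so are rungs. They meet only in the fifth sets, where wires use $p$ and rungs use $q$. The exchange arcs lie in the other four sets, and nothing is transmitted along them.

Each exchange arc has an end at which $q$ is grounded. Its price therefore joins the class of the potential $q$ at the other end. With the grounded coordinates set to zero, the only forms with three terms are the first-commodity columns of the arcs $e_2$ at the sum vertices. All other selected flow columns are differences of copies, and they connect the classes. This proves (R1)–(R3). ∎

## 5 Bounds on the Fill

### 5.1 A Lower Bound at Every Scale

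For $h\ge1$, define

$$\Phi_h(G)=\max\sum_i\tau(H_i)^2,$$

where the maximum is over families of vertex-disjoint subgraphs $H_i$ of $G$ that satisfy $|H_i|\le h\,\tau(H_i)$.

**Theorem 5.1.** *There is a constant $\gamma=\gamma(\Delta)$ with the following property. For every $G$ and every $h\ge1$ there is a set $\mathcal B$ of columns of $A$ such that*

$$\operatorname{chol}(M)\ge\frac{\Phi_h(G)}{\log^\gamma m}$$

*whenever $M\succ0$ satisfies*

$$M\succeq A_{\mathcal B}A_{\mathcal B}^T\qquad\text{and}\qquad y^TMy\le\frac{\|y\|^2}{h^2\log^\gamma m}\ \text{ for all }y\in\operatorname{Null}(A_{\mathcal B}^T).\tag{5.1}$$

**Proof.** Fix a family that attains $\Phi_h(G)$, and put $\delta=1/(h^2\log^\gamma m)$. None of the factors hidden by $\lesssim$ below depends on $\gamma$.

*Choice of $\mathcal B$.* Let $H$ be a member of the family whose treewidth $t$ exceeds a sufficiently large absolute constant. Apply Theorem 3.1 with $n_0=\lfloor t/\log^{\gamma_3+2}t\rfloor$, so that $\nu,s\gtrsim t$. For each row $i$ of $C$, introduce unknowns $\xi_{i,1},\dots,\xi_{i,\beta}$ and the equations

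$$\xi_{i,j+1}-\xi_{i,j}-\xi_{i,1}=0,\qquad1\le j<\beta.\tag{5.2}$$

For each column of $C$, with entries $1,\pm\alpha/\beta,\pm\alpha/\beta$ in rows $i_0,i_1,i_2$, add the equation

$$\xi_{i_0,\beta}\pm\xi_{i_1,\alpha}\pm\xi_{i_2,\alpha}=0\tag{5.3}$$

with the same signs. There are at most $n\beta\le t/\log^{\gamma_3}t$ equations, so Lemma 4.1 provides a realization $\mathcal B_H$. Let $\mathcal B$ consist of all these sets $\mathcal B_H$, together with the slack columns of all rows outside the subgraphs just treated.

Let $L$ be a Cholesky factor of $M$ in any ordering. We claim that, for every member $H$ of the family, the rows of $L$ belonging to $H$ contain $\gtrsim\tau(H)^2$ non-zeros. These sets of rows are disjoint, so the claim proves the theorem. When the treewidth is bounded, the diagonal entries suffice. We therefore fix a member $H$ treated above.

*Labels.* A row $\iota$ in the class of $\xi_{i,j}$ receives the *label* $i$ and the weight $\omega_\iota=j\varepsilon_\iota$. Define a matrix $E$ by $(Ev)_\iota=\omega_\iota v_i$ on the rows with label $i$, and by $(Ev)_\iota=0$ on all other rows of $A$. For $v\in V$, the values $\xi_{i,j}=jv_i$ solve (5.2) and (5.3). Hence

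$$EV\subseteq\operatorname{Null}(A_{\mathcal B}^T),\qquad\|E\|_F^2=O(\beta^2|H|)\lesssim h\nu.\tag{5.4}$$

Let $\mathcal T$ be the shortest final segment of the ordering in which $k$ distinct labels occur, and let $T$ be the set of these labels. For each label $i$, choose one row $\iota(i)$ carrying it, with $\iota(i)\in\mathcal T$ when $i\in T$. For a dual vector $y$, define $\hat y\in\mathbb R^n$ by $\hat y_i=y_{\iota(i)}/\omega_{\iota(i)}$.

*Comparison of residuals.* For a column $\kappa$ of $C$, with rows $i_0,i_1,i_2$, let $\mathcal W_\kappa\subseteq\mathcal B_H$ consist of:

- the differences in the classes with labels $i_0,i_1,i_2$;
- the columns representing (5.2) for these labels, and (5.3) for $\kappa$;
- the slack columns of the grounded rows occurring in the preceding columns.

The rows of $A$ and of $C$ have $O(1)$ non-zeros. Thus each column of $A$ lies in $O(1)$ of these sets, and $\sum_\kappa|\mathcal W_\kappa|=O(|H|)$.

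Let $\epsilon$ be the sum of $|(A^Ty)_j|$ over $j\in\mathcal W_\kappa$. Omitting the grounded coordinates from these forms changes the sum by $O(\epsilon)$. By (R3), two copies in one of the classes concerned differ by $O(\epsilon)$. By induction from (5.2), every copy of $\xi_{i,j}$ differs by $O(j\epsilon)$ from $j$ times a fixed copy of $\xi_{i,1}$. It therefore differs by $O(j\epsilon)$ from $j\hat y_i$. Dividing (5.3) by $\beta$, we obtain $|(C^T\hat y)_\kappa|=O(\epsilon)$, and so

$$(C^T\hat y)_\kappa^2\le O(|\mathcal W_\kappa|)\sum_{j\in\mathcal W_\kappa}(A^Ty)_j^2.$$

Call *long* the $\nu$ columns $\kappa$ with the largest sets $\mathcal W_\kappa$. All others have $|\mathcal W_\kappa|=O(|H|/\nu)\lesssim h$. By (5.1),

$$\sum_{\kappa\text{ not long}}(C^T\hat y)_\kappa^2\lesssim h\,\|A_{\mathcal B}^Ty\|^2\le h\,y^TMy.\tag{5.5}$$

*The last columns of the factor.* Write $M=\sum_jl_jl_j^T$, where $l_j$ is the column of $L$ with pivot $j$, and put $u_j=E^Tl_j$. For $j\in\mathcal T$, the vector $l_j$ is supported on $\mathcal T$, so $u_j$ is supported on $T$.

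Call $j\in\mathcal T$ *heavy* if $l_j$ has more than $s$ non-zeros in the rows belonging to $H$, and *light* otherwise. If $j$ is light, then $u_j$ has at most $s$ non-zeros. If more than $\nu$ indices are heavy, the claim follows from $\nu s\gtrsim t^2$. Suppose, for a contradiction, that at most $\nu$ are heavy.

For $v\in\mathbb R^T\subseteq\mathbb R^n$, let $y$ be the vector that agrees with $Ev$ on $\mathcal T$ and satisfies $l_j^Ty=0$ for all $j\notin\mathcal T$. It is determined by back substitution and depends linearly on $v$. By construction,

$$\hat y_i=v_i\quad(i\in T),\qquad y^TMy=\sum_{j\in\mathcal T}(u_j^Tv)^2.$$

We impose at most $3\nu$ linear conditions on $v$:

- $u_j^Tv=0$ for all heavy $j$;
- $(C^T\hat y)_\kappa=0$ for all long $\kappa$;
- $\hat y\perp V$.

Under these conditions, Property 2 of Theorem 3.1 and (5.5) give

$$\|v\|^2\le\|\hat y\|^2\lesssim\|C^T\hat y\|^2\lesssim h\,v^TSv,\qquad\text{where }S=\sum_{j\text{ light}}u_ju_j^T.$$

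By the min-max theorem, all but at most $3\nu$ eigenvalues of $S$ on $\mathbb R^T$ are $\gtrsim1/h$. Let $Y\subseteq\mathbb R^T$ be spanned by the eigenvectors of these large eigenvalues. With the projector $\Pi$ of Property 3, we have $\operatorname{tr}(P_Y\Pi)\ge\sum_{i\in T}\Pi_{ii}-3\nu\ge\nu$. Hence

$$\operatorname{tr}(S\Pi)\gtrsim\nu/h.\tag{5.6}$$

On the other hand, Property 3, (5.1) and (5.4) give

$$\operatorname{tr}(S\Pi)=\sum_{j\text{ light}}\|\Pi u_j\|^2\lesssim\sum_{\text{all }j}\|P_Vu_j\|^2=\operatorname{tr}(P_VE^TMEP_V)\le\delta\|E\|_F^2\lesssim\delta h\nu.$$

Together with (5.6), this yields $1\lesssim\delta h^2=\log^{-\gamma}m$, which is false for sufficiently large $\gamma$. ∎

### 5.2 Comparison with Exact Elimination

The next lemma follows the analysis of nested dissection in [1].

**Lemma 5.1.** *There is $h\ge1$ with $h^2\lesssim m^2/f(G)$ and $\Phi_h(G)\gtrsim f(G)$.*

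**Proof.** Start from the components of $G$. In each current piece $H$, delete a non-empty separator $S_H$ of at most $\tau(H)$ vertices that leaves components of size at most $|H|/2$. Continue with these components. The recursion has at most $r=1+\log m$ levels, and the pieces of one level are disjoint. Let $\Psi$ be the largest value of $\sum_H\tau(H)^2$ over one level.

Order each separator after the rest of its piece. The column of a vertex of $S_H$ is then supported on $S_H\cup\partial H$, where $\partial H$ is the set of outside neighbours of $H$. The set $\partial H$ lies in the separators of the ancestors of $H$. For a fixed piece $H'$, the numbers $|\partial H\cap S_{H'}|$ sum to at most $\Delta|S_{H'}|$ over one level. Therefore, on each level,

$$\sum_H|\partial H|^2\le r\sum_{H'}\sum_H|\partial H\cap S_{H'}|^2\le r\Delta\sum_{H'}|S_{H'}|^2\le r^2\Delta\Psi.$$

By the Cauchy–Schwarz inequality, $f(G)\le r(1+r\sqrt\Delta)\Psi\lesssim\Psi$.

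On a level attaining $\Psi$, the pieces with $\tau(H)^2<\Psi|H|/(2m)$ contribute at most $\Psi/2$. The other pieces satisfy $|H|^2/\tau(H)^2\le2m^2/\Psi$. We may thus take $h^2=2m^2/\Psi$. ∎

We can now state the main result.

**Theorem 5.2.** *For every $\Delta$ there is a constant $\gamma$ with the following property. For every graph $G$ with $m\ge4$ vertices and maximum degree at most $\Delta$, problem (P) has data of the form (2.2) for which the following holds. If $0<\mu\le1$ and $P$ is a $(\chi,\delta)$-approximation of $K_\mu$ with*

$$\chi\mu^2+\delta\le\frac{f(G)}{m^2\log^\gamma m},\tag{5.7}$$

*then*

$$\operatorname{chol}(P)\ge\frac{f(G)}{\log^\gamma m}.$$

**Proof.** Take $h$ from Lemma 5.1 and $\mathcal B$ from Theorem 5.1, and put $M=\mu P$. By (2.3) and (2.4), we have $M\succeq A_{\mathcal B}A_{\mathcal B}^T$. Since $\mu\|K_\mu\|\le\|A\|^2$, we also have

$$y^TMy\le(\chi\mu^2+\delta)\|A\|^2\|y\|^2\qquad\text{for all }y\in\operatorname{Null}(A_{\mathcal B}^T).$$

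If $\gamma$ is large enough, (5.7) implies the hypothesis of Theorem 5.1. Hence $\operatorname{chol}(P)\gtrsim\Phi_h(G)\gtrsim f(G)$. ∎

By Lemma 2.1, the conclusion is optimal up to a polylogarithmic factor for each $G$. Several observations follow.

1. Since $f(G)\ge m$, the right-hand side of (5.7) is always $\gtrsim1/m$. If $G$ has treewidth $\Omega(m)$, it is $\gtrsim1$, and the factor needs $\gtrsim m^2$ non-zeros.
2. The dual regularization of [25] is positive semi-definite and bounded in norm, while $\|K_\mu\|\ge1/\mu$. The theorem applies to it, and to every other rule with these two properties, once $\mu$ is small.
3. The condition number of $K_\mu$ is $O(\mu^{-2})$, because $AA^T\succeq I$. A preconditioner with a smaller factor than the theorem allows has $\chi\gtrsim\mu^{-2}f(G)/m^2$, which is unbounded along the path. With one commodity, $\chi=5$ is attainable with $O(m)$ non-zeros.
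4. Exact centrality is not needed. Suppose that the weights $\Theta_{jj}$ are within a factor $\omega$ of those in (2.3). If $P$ is a $(\chi,\delta)$-approximation of $A\Theta A^T$, then $\omega P$ is an $(\omega^2\chi,\omega^2\delta)$-approximation of $K_\mu$.

The theorem also gives a statement about general sparse matrices, such as Hessians of convex quadratic programs.

**Corollary 5.1.** *For every $G$ of maximum degree at most $\Delta$ and every $\chi\ge1$, there is a matrix $Q\succ0$, having the pattern of $G$ with $2\times2$ blocks, such that $Q\preceq P'\preceq\chi Q$ implies $\operatorname{chol}(P')\gtrsim f(G)$.*

**Proof.** Choose $\mu$ so that (5.7) holds with $\delta=0$. Let $Q$ be the Schur complement of $K_\mu$ on the potentials. Adding $P'-Q$ to that block of $K_\mu$ gives a $(\chi,0)$-approximation $P$. Eliminating the prices first shows that $\operatorname{chol}(P)\le O(m)+\operatorname{chol}(P')=O(\operatorname{chol}(P'))$. Now apply Theorem 5.2. ∎

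### 5.3 The Trade-Off on Grids

Define the worst-case size of the factor under the best regularization of relative norm $\delta$ by

$$f_\delta(G)=\max_\Theta\ \min\big\{\operatorname{chol}(A\Theta A^T+R):\ 0\preceq R\preceq\delta\|A\Theta A^T\|I\big\},$$

where $\Theta$ ranges over the positive diagonal matrices. The upper bound below uses the polynomial approximation argument of [9].

**Theorem 5.3.** *Fix $d\ge3$, and let $G$ be a $d$-dimensional grid whose side is one less than a power of two. For $0<\delta\le1$,*

$$f_\delta(G)\lesssim m\cdot\min\{\delta^{-1/2},m^{1/d}\}^{d-2}\lesssim f_\delta(G).$$

**Proof.** *Lower bound.* In a cube $H$ of side $a$, join each ordered pair of vertices by the path that corrects the coordinates in order. Each vertex lies on at most $da^{d+1}$ of these $a^{2d}$ paths. A separator leaving components of size at most $|H|/2$ meets at least half of them. Thus $\tau(H)\ge a^{d-1}/(2d)$.

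Packing such cubes into $G$ gives $\Phi_{2da}(G)=\Omega(ma^{d-2})$ for all integers $1\le a\le m^{1/d}$. Apply Theorem 5.1 with $h=2da$, $\mu^2=\delta$ and $M=\mu(K_\mu+R)$. Its hypothesis holds if $a\le\delta^{-1/2}/\log^{\gamma'}m$ for a suitable constant $\gamma'$. We take the largest admissible $a$. If there is none, the trivial bound $f_\delta(G)\ge m$ suffices.

*Upper bound.* Order the prices first. Order the potentials by nested dissection, separating each cube by its $d$ middle hyperplanes. We count the pairs $(i,j)$, with $i$ after $j$, that are joined in the graph of $A\Theta A^T$ by a path of length at most $r$ whose interior precedes $j$.

Each price $j$ gives at most four pairs. Suppose that $j$ is a potential in the separator of a cube of side $a$. Then $i$ lies on that separator or on the outer boundary of the cube, within distance $r$ of $j$. This leaves $O(\min\{a,r\}^{d-1})$ choices of $i$, and there are $O(m/a)$ such $j$. Summing over the sides $a=2^l-1$ gives

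$$O\big(m\cdot\min\{r,m^{1/d}\}^{d-2}\big)\tag{5.8}$$

pairs. With $r=\infty$ this bounds the exact factor, which settles the case $\delta\le m^{-2/d}$.

Now let $\delta>m^{-2/d}$. Scale $K=A\Theta A^T$ to have norm one, and write $B=K+\frac\delta2I=LL^T$. If $W$ is the set of indices preceding $j$, then for $i$ after $j$,

$$L_{ij}=\frac{B_{ij}-B_{iW}B_{WW}^{-1}B_{Wj}}{L_{jj}},\qquad L_{jj}^2\ge\frac\delta2.$$

The spectrum of $B_{WW}$ lies in $[\delta/2,2]$. On this interval, Chebyshev approximation gives a polynomial of degree $r'$ that differs from $1/x$ by at most $(4/\delta)\exp(-r'\sqrt\delta)$. Replace $B_{WW}^{-1}$ by this polynomial in $B_{WW}$, and keep the diagonal of $L$. Call the result $\tilde L$.

For a suitable $r'=O(\delta^{-1/2}\log m)$, we have $\|\tilde L-L\|\le\delta/8$, and hence $\|\tilde L\tilde L^T-B\|\le\delta/2$. Thus $R=\tilde L\tilde L^T-K$ satisfies $0\preceq R\preceq\delta I$. The off-diagonal non-zeros of $\tilde L$ are among the pairs counted in (5.8) with $r=r'+2$. ∎

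On these grids $f(G)=\Theta(m^{2-2/d})$, so the threshold in (5.7) is $m^{-2/d}$ up to polylogarithmic factors. Theorem 5.3 shows that polynomial savings begin at that level. The threshold of Theorem 5.2 therefore cannot be raised, for all networks, by any positive power of $m$.

## 6 Conclusions

We have shown that two commodities are enough to make Cholesky fill resistant to regularization, on every network of bounded degree. For worst-case data and near the end of the path, neither a small non-diagonal regularization nor an incomplete factorization of fixed quality improves on exact elimination by more than a polylogarithmic factor. On grids of fixed dimension at least three, we have also determined the gain from larger regularizations, to the same precision.

These are worst-case statements about factorizations. They do not say that the constructed programs are hard to solve by other means, and they are consistent with the savings observed in [25]. The powers of $\log m$ are large, and we have not tried to reduce them. The proofs do not cover indefinite factorizations of the augmented system, or factorizations that introduce auxiliary unknowns. We leave open whether the former obey the same bound, and whether Corollary 5.1 holds with scalar entries in place of $2\times2$ blocks.
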